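# The Downlink–Sidelink Load Region of Cache-aided Fog-RAN Networks to Within a Factor of Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Wan, Tuninetti, Ji and Caire introduced a cache-aided Fog Radio Access Network (Fog-RAN) with a downlink from a Macro-cell Base Station (MBS) and a sidelink among $H$ Small-cell Base Stations (SBSs). They determined its worst-case load region to within a factor that can be as large as $2H$, and to within a factor of $22$ when all SBSs serve equally many users. This paper determines the region to within a factor of $3$ for all parameters, with no restriction on placement or delivery. The factor improves to $2$ when all SBSs serve equally many users and there are at least as many files as users. Two exact results are also proved. The first gives the whole region when the caches are large. The second gives the least sidelink load compatible with the least downlink load, when the caches are small and files outnumber users.

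## I. Introduction

Coded caching, due to Maddah-Ali and Niesen (MAN) [2], uses content stored before the demands are known to make one transmission useful to several receivers. The transmissions come from a server in [2], and from the caches themselves in the Device-to-Device (D2D) model of [3]. The Fog-RAN model of [1] allows both kinds and charges for them separately. Its optimal performance is therefore a two-dimensional region for each cache size.

### A. Brief Description of the Fog-RAN Model

An MBS holds $N$ files. It broadcasts to $K_{\rm mbs}$ cache-less users and to $H$ SBSs, each with a cache of $M$ files. The SBSs then broadcast to one another, after which SBS $h$ serves its $L_h$ users. The number $L_h$ is the *occupancy number* of SBS $h$.

### B. Related Works

*a) The Fog-RAN model.* The region is found exactly in [1] when $N\le K_{\rm mbs}$, $H=1$, or $M\ge N-K_{\rm mbs}$. It is found to within a factor of $H/(H-1)$ when $N-K_{\rm mbs}\le\max_hL_h$. In the remaining regime, [1, Theorem 7] gives the factor
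$$2g,\qquad g=\min\{H,(N-K_{\rm mbs})/M\},$$
and [1, Theorem 8] gives $22$ for equal occupancy numbers. We know of no published improvement of these two factors.

*b) Systems without a sidelink.* With one user per cache, the optimal load was determined to within $2.315$ in [5] and $2.00884$ in [4]. With the same number of requests at every cache, [6] obtained the factor $11$. Unequal occupancy numbers were treated in [7] under uncoded placement.

*c) Systems with a sidelink.* For D2D caching with one user per cache and unrestricted placement, the best published factor we know is $4$; see [8], or [9] combined with [4]. Unequal division of the load among D2D senders appears in [10]. A constant gap for the delay of a server assisted by cooperating users is proved in [11].

### C. Contributions

- **A constant gap for every topology.** Theorem 3 replaces both $2g$ and $22$ by $3$. The factor multiplies only the load beyond the $K_{\rm mbs}$ files that the MBS must send in any case.
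- **A factor of $2$ for equal occupancy numbers.** Theorem 4 proves this for the whole region when there are at least as many files as users.
- **Exact results.** Theorem 5 gives the region for $M\ge(1-1/H)(N-K_{\rm mbs})$. It also gives the corner of least downlink load for $M\le (N-K_{\rm mbs})/H$, when files outnumber users.

The converse starts from the entropy chain of [4, Lemma 2] and [5, Lemma 7]. The placement is that of [1]. What is new is the evaluation of the chain for unequal occupancy numbers and for cuts containing sidelink senders, and its comparison with the achievable region.

### D. Paper Organization

Section II states the model. Section III gives the converse bounds. Section IV gives the scheme and the optimality results, and Section V concludes. The longer proofs are in the Appendices.

### E. Notation Convention

We write $[j]=\{1,\dots,j\}$ and $[x]^+=\max\{x,0\}$. Entropy divided by the file length is denoted by $\mathbb H$. A set used as a subscript denotes a tuple, as in $Z_{\mathcal A}=(Z_h:h\in\mathcal A)$.

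## II. System Model

We use the topology-aware model of [1]. The files $F_1,\dots,F_N$ are independent and uniform on $B$ bits. The occupancy numbers satisfy $L_1\ge\dots\ge L_H\ge1$, and $K_{\rm sbs}=\sum_hL_h$.

*Placement phase.* SBS $h$ stores a function $Z_h$ of the files, with $\mathbb H(Z_h)\le M$. This function may depend on the topology, but not on the demands.

*Delivery phase.* Each user demands one file, and the demand vector is public. The MBS broadcasts a function $X_0$ of the files. Each SBS $h$ then broadcasts a function $X_h$ of $(Z_h,X_0)$. The $K_{\rm mbs}$ direct users decode from $X_0$. SBS $h$ decodes the files of its users from $Z_h$ and $X=(X_0,\dots,X_H)$.

*Objective.* A triple $(M,R_{\rm mbs},R_{\rm sbs})$ is achievable if the error probability can be made to vanish as $B\to\infty$ while, for every demand vector,
$$\mathbb H(X_0)\le R_{\rm mbs},\qquad \sum_{h\in[H]}\mathbb H(X_h)\le R_{\rm sbs}.$$
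Points in the closed convex hull of such triples are also called achievable.

We assume $H\ge2$, $N>K_{\rm mbs}$ and $M\le N-K_{\rm mbs}$, since [1] solves the other cases exactly. Define
$$n=N-K_{\rm mbs},\qquad t=\frac{HM}{n},\qquad r_0=R_{\rm mbs}-K_{\rm mbs},\qquad r_1=R_{\rm sbs}.$$
Let $L'_h=\min\{L_h,n\}$. Let $S:[0,H]\to\mathbb R$ be the linear interpolation of $S(j)=L'_1+\dots+L'_j$, with $S(0)=0$. It is increasing and concave. Finally, let
$$K'=\min\{K_{\rm sbs},n\}=\min\{S(H),n\}.$$

## III. Converse Bound

### A. Main Results and Discussion

**Theorem 1 (Converse).** Every achievable $(r_0,r_1)$ satisfies
$$r_0\ge K'[1-t]^+, \tag{1}$$
$$r_0+r_1\ge\Lambda-M\sum_{j\ge0:\,S(j)<\Lambda}\frac{\Lambda-S(j)}{n-S(j)}\quad\text{for all real }\Lambda\in[0,K'], \tag{2}$$
$$Hr_0+(H-1)r_1\ge S(H)(1-t/H). \tag{3}$$
If $n>K_{\rm sbs}$, then
$$r_1+\Big(H+\frac{K_{\rm sbs}}{n-K_{\rm sbs}}\Big)\big(r_0-K_{\rm sbs}(1-t)\big)\ge t\Big(1-\frac1H\Big)K_{\rm sbs}. \tag{4}$$
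Suppose that $L_h=L$ for all $h$ and $n\ge HL$. For $a\in[H]$ and real $x\in[0,H)$, put $c=\int_0^x\max\{a,\lceil z\rceil\}\,dz$. If $cL\le an$, then
$$r_0+\Big(1-\frac aH\Big)r_1\ge L\Big(x-\frac{ct}{H}\Big). \tag{5}$$

The proof is in Appendix A. Bound (1) is in [1, Theorem 1], as is (3) when $n\ge K_{\rm sbs}$.

*Bound (2).* The bounds of [1] merge all caches of a cut into one. Here the caches enter one at a time, and each is charged only for the files decoded after it enters. The bound is a relative of [5, Theorem 1] for unequal occupancy numbers.

*Bound (5).* The chain now starts with a block of $a$ SBSs, whose own sidelink messages need not be counted. This saving was used for single cuts in [6] and [1]. As in [4, Theorem 2], we average over both files and caches. The condition $cL\le an$ says that the block is large enough to cancel the loss caused by a finite library.

## IV. Achievable Scheme and Optimality

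### A. Main Results and Discussion

For $k\in[H-1]$, an *allocation* is a family of reals $y_{\mathcal T,j}\ge0$, indexed by the $(k+1)$-subsets $\mathcal T\subseteq[H]$ and by $j\in\mathcal T\cup\{0\}$, such that
$$y_{\mathcal T,0}+\sum_{j\in\mathcal T\setminus\{h\}}y_{\mathcal T,j}\ge L'_h\qquad\text{for all }h\in\mathcal T. \tag{6}$$

**Theorem 2 (Achievable region).** The following points $(t,r_0,r_1)$ are achievable: $(0,K',0)$, $(1,0,K')$, $(H,0,0)$, and, for each $k\in[H-1]$ and each allocation,
$$\Bigg(k,\ \binom Hk^{-1}\sum_{\mathcal T}y_{\mathcal T,0},\ \binom Hk^{-1}\sum_{\mathcal T}\sum_{j\in\mathcal T}y_{\mathcal T,j}\Bigg).$$
In each of them $(r_0,r_1)$ may be replaced by $(r_0+r_1,0)$. All convex combinations of these points are achievable.

For the main result, define
$$U_1=\min\Big\{K',\Big(1-\frac1H\Big)S(H)\Big\},\qquad U_k=\Big(1-\frac kH\Big)S\Big(\frac Hk\Big)\quad(2\le k\le H).$$
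On $[1,H]$, let $U(t)$ be the lower convex envelope of the points $(k,U_k)$. On $[0,1]$, let $U(t)=(1-t)K'+tU_1$.

**Theorem 3 (Order optimality for arbitrary occupancy numbers).** The scheme of Theorem 2 achieves every pair with
$$r_0\ge K'[1-t]^+,\qquad r_1\ge0,\qquad r_0+r_1\ge U(t).$$
Conversely, every achievable pair satisfies
$$r_0\ge K'[1-t]^+,\qquad r_1\ge0,\qquad r_0+r_1\ge U(t)/3.$$
In particular, if any scheme achieves $(M,R_{\rm mbs},R_{\rm sbs})$, then Theorem 2 achieves
$$\big(M,\ K_{\rm mbs}+3(R_{\rm mbs}-K_{\rm mbs}),\ 3R_{\rm sbs}\big).$$

**Theorem 4 (Order optimality for equal occupancy numbers).** Suppose that $L_h=L$ for all $h$ and $N\ge K_{\rm mbs}+K_{\rm sbs}$. If any scheme achieves $(r_0,r_1)$, then Theorem 2 achieves $(2r_0,2r_1)$ with the same cache size.

These two theorems are proved in Appendices B and C.

**Theorem 5 (Exact optimality).** The following hold for arbitrary occupancy numbers.

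1. If $t\ge H-1$, the achievable region consists of the pairs $r_0,r_1\ge0$ with
$$r_0+r_1\ge L'_1(1-t/H),\qquad Hr_0+(H-1)r_1\ge S(H)(1-t/H).$$
2. If $t\le1$ and $N>K_{\rm mbs}+K_{\rm sbs}$, the least achievable $r_0$ is $K_{\rm sbs}(1-t)$. At this $r_0$, the least achievable $r_1$ is $t(1-1/H)K_{\rm sbs}$.

*Proof.* For part 1, the converse is (2) with $\Lambda=L'_1$, together with (3). Achievability is trivial for $t=H$. Otherwise write $(r_0,r_1)=(1-t/H)(y_0,y)$ and put $e_h=[L'_h-y_0]^+$.

The first inequality gives $e_h\le y$. We also have $\sum_he_h\le(H-1)y$. This is the second inequality if every $e_h$ is positive, and it follows from $e_h\le y$ otherwise. Hence there are $y_h\in[0,y-e_h]$ with $\sum_{h\in[H]}y_h=y$. Together with $y_0$, they form an allocation for $k=H-1$. Memory-sharing with $(H,0,0)$ gives $(r_0,r_1)$.

For part 2, the converse is (1) and (4). Achievability follows from Theorem 3, since $U_1=(1-1/H)K_{\rm sbs}$. ∎

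### B. Cache Placement and Delivery: Proof of Theorem 2

*Placement.* We use the inter-file coded placement of [1]. Fix $k\in[H]$. Split each file into equal subfiles $F_{i,\mathcal W}$, one for each $k$-subset $\mathcal W\subseteq[H]$. Over a sufficiently large field, fix an $n\times N$ Vandermonde matrix, so that any $n$ columns are independent. For each $\mathcal W\ni h$, SBS $h$ stores the product of this matrix with $(F_{1,\mathcal W},\dots,F_{N,\mathcal W})$. This uses $M=nk/H$, so $t=k$.

*First delivery step.* The MBS broadcasts $K_{\rm mbs}$ distinct files, including all those demanded by its direct users. SBS $h$ can then solve for every $F_{i,\mathcal W}$ with $h\in\mathcal W$. It still needs at most $L'_h$ files, and all SBSs together need at most $K'$ files.

For $k=H$ nothing more is required. For $k=1$, each SBS can broadcast its own subfile of each remaining file, which gives $(1,0,K')$. With empty caches, the MBS sends the remaining files itself, which gives $(0,K',0)$.

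*Second delivery step.* Fix an allocation and a set $\mathcal T$, and measure lengths in subfiles. For $h\in\mathcal T$, concatenate the subfiles $F_{i,\mathcal T\setminus\{h\}}$ that SBS $h$ needs into a string $Y_h$. All other members of $\mathcal T$ know $Y_h$.

By (6), after zero padding we can cut $Y_h$ into pieces $Y_{h,j}$ of length $y_{\mathcal T,j}$, for $j\in(\mathcal T\cup\{0\})\setminus\{h\}$. Node $j$, where node $0$ is the MBS, broadcasts
$$\bigoplus_{h\in\mathcal T\setminus\{j\}}Y_{h,j}.$$
Each $h\in\mathcal T$ cancels the other terms and recovers $Y_h$. This is the delivery of [3], with unequal pieces and with the MBS as an additional sender. Irrational lengths follow by closure.

The MBS can also compute and send any sidelink message itself. Convex combinations follow by memory-sharing. ∎

### C. Numerical Example

Take $N=20$, $K_{\rm mbs}=4$, $M=12$ and occupancy numbers $(6,6,5,3)$, so that $t=3=H-1$. By Theorem 5, the region of $(r_0,r_1)$ has three corners:
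$$(3/2,\,0),\qquad(1/2,\,1),\qquad(0,\,5/3).$$
Time-sharing between the outer two would need $r_1=10/9$ at $r_0=1/2$. Thus the two classes of corner points targeted in [1] do not always generate the optimal region.

## V. Conclusions

The load region of the Fog-RAN model of [1] has been determined to within a factor of $3$ for all parameters. The factor is $2$ for equal occupancy numbers with at least as many files as users, and the region is exact for $t\ge H-1$. We do not claim that the constants $3$ and $2$ are the best possible. In particular, the proof of Theorem 3 does not use the saving on $r_1$ that appears in (5). Extending that saving to unequal occupancy numbers is a natural next step.

## Appendix A: Proof of Theorem 1

The bounds are linear in $(M,r_0,r_1)$, counting (1) as two inequalities. It therefore suffices to prove them for a sequence of codes. Below, $o(1)$ denotes Fano terms that vanish as $B\to\infty$.

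Let the direct users demand $F^*=(F_{n+1},\dots,F_N)$. Fano's inequality gives $\mathbb H(X_0\mid F^*)\le r_0+o(1)$, and in particular $r_0\ge0$. All entropies below are conditioned on $F^*$.

Let $\pi$ be a uniformly random permutation of $[n]$. For $\mathcal A\subseteq[H]$ and integers $0\le z\le n$, define
$$G_{\mathcal A}(z)=\mathbb E_\pi\,\mathbb H(Z_{\mathcal A}\mid F_{\pi([z])}).$$
Interpolate linearly, and let $\Delta_{\mathcal A}=-G'_{\mathcal A}$. On the interval $(j-1,j)$,
$$1-\Delta_{\mathcal A}=\mathbb E_\pi\,\mathbb H(F_{\pi(j)}\mid Z_{\mathcal A},F_{\pi([j-1])}).$$
So $\Delta_{\mathcal A}\in[0,1]$. By the symmetry of $\pi$, and because conditioning reduces entropy, $\Delta_{\mathcal A}$ is nondecreasing. Thus $G_{\mathcal A}$ is concave, with $G_{\mathcal A}(0)\le|\mathcal A|M$ and $G_{\mathcal A}(n)=0$. It follows that $G_{\mathcal A}(z)/(n-z)$ is nondecreasing, and that
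$$\Delta_{\mathcal A}(z)\le\frac{G_{\mathcal A}(z)}{n-z},\qquad \int_0^z\Delta_{\mathcal A}\le\frac{z|\mathcal A|M}{n}. \tag{7}$$

Fix consecutive cyclic intervals $\mathcal D_1,\dots,\mathcal D_H$ of $[n]$, of lengths $L'_1,\dots,L'_H$. Let the users of SBS $h$ demand the files in $\pi(\mathcal D_h)$. Put $\rho_h=\mathbb E_\pi\mathbb H(X_h)$, so that $\sum_h\rho_h\le r_1$.

**Lemma 1.** Let $\mathcal A_1\subseteq\dots\subseteq\mathcal A_s\subseteq[H]$. Put $\gamma_0=0$ and $\gamma_i=|\bigcup_{h\in\mathcal A_i}\mathcal D_h|$, and let $\mathcal A(z)=\mathcal A_i$ for $\gamma_{i-1}<z\le\gamma_i$. For every $\Lambda\in[0,\gamma_s]$,
$$r_0+\sum_{h\notin\mathcal A_1}\rho_h\ge\Lambda-\int_0^\Lambda\Delta_{\mathcal A(z)}(z)\,dz-o(1).$$

*Proof.* For $h\in\mathcal A_1$, the message $X_h$ is a function of $(Z_{\mathcal A_1},X_0)$. So the left side is at least $\mathbb E_\pi\mathbb H(X\mid Z_{\mathcal A_1})-o(1)$.

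Let $\mathcal E_i=\pi(\bigcup_{h\in\mathcal A_i}\mathcal D_h)$ and $\mathcal E_0=\emptyset$. Since $F_{\mathcal E_i}$ is decodable from $(X,Z_{\mathcal A_i})$,
$$\mathbb H(X\mid Z_{\mathcal A_i},F_{\mathcal E_{i-1}})\ge\mathbb H(F_{\mathcal E_i}\mid Z_{\mathcal A_i},F_{\mathcal E_{i-1}})+\mathbb H(X\mid Z_{\mathcal A_i},F_{\mathcal E_i})-o(1).$$
Condition the last entropy further on $Z_{\mathcal A_{i+1}}$, and iterate. The first term on the right has mean $\int_{\gamma_{i-1}}^{\gamma_i}(1-\Delta_{\mathcal A_i})$. The integrand is nonnegative, so the total integral may be stopped at $\Lambda$. ∎

We omit the $o(1)$ terms from here on.

### A. Proofs of (1) and (3)

Use Lemma 1 with $s=1$, and apply (7). The choice $\mathcal A_1=[H]$ gives $r_0\ge K'(1-t)$, and hence (1). The choice $\mathcal A_1=\{h\}$ gives
$$r_0+\sum_{j\ne h}\rho_j\ge L'_h(1-t/H).$$
Summing over $h$ gives (3).

### B. Proof of (2)

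By continuity we may assume $0<\Lambda<n$. Let $s$ be the least integer with $S(s)\ge\Lambda$, and take $\mathcal A_i=[i]$. Put $\lambda_i=S(i)$ for $i<s$, and $\lambda_s=\Lambda$. Define
$$P_0=0,\qquad P_i=G_{[i]}(\lambda_i),\qquad \zeta_i=G_{[i]}(\lambda_{i-1})-P_{i-1}.$$
Each $\zeta_i$ is an average conditional entropy of $Z_i$, so $0\le\zeta_i\le M$. The integral in Lemma 1 telescopes to $\sum_i\zeta_i-P_s$.

The monotonicity of $G_{[i]}(z)/(n-z)$ gives
$$\frac{P_i}{n-\lambda_i}\ge\frac{P_{i-1}+\zeta_i}{n-\lambda_{i-1}},\qquad\text{and so}\qquad P_s\ge(n-\Lambda)\sum_{i=1}^s\frac{\zeta_i}{n-\lambda_{i-1}}.$$
The integral is therefore at most $\sum_i\zeta_i(\Lambda-\lambda_{i-1})/(n-\lambda_{i-1})$. Using $\zeta_i\le M$ proves (2).

### C. Proof of (4)

Write $K=K_{\rm sbs}<n$ and $\delta=r_0-K(1-t)$. The sets $\mathcal D_h$ are now disjoint. Lemma 1 with $\mathcal A_1=[H]$ gives $\int_0^K\Delta_{[H]}\ge Kt-\delta$. Also $\int_0^n\Delta_{[H]}\le HM=nt$. Since $\Delta_{[H]}$ is nondecreasing,
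$$\Delta_{[H]}(z)\le t+\frac{\delta}{n-K}\qquad\text{for }z<K.$$
Now take $\mathcal A_1=[H]\setminus\{j\}$ and $\mathcal A_2=[H]$. Lemma 1 and (7) give
$$r_0+\rho_j\ge(K-L_j)\Big(1-t+\frac tH\Big)+L_j\Big(1-t-\frac{\delta}{n-K}\Big).$$
Summing over $j$ gives (4).

### D. Proof of (5)

The sets $\mathcal D_h$ are again disjoint. Order the SBSs uniformly at random. Let $\mathcal A_1$ contain the first $a$ of them, and add the others one at a time. Then $\mathcal A(z)$ is a uniformly random set of size $i(z)=\max\{a,\lceil z/L\rceil\}$. Put
$$\Lambda=xL<n,\qquad Q(z)=\frac{\mathbb E\,G_{\mathcal A(z)}(z)}{i(z)},\qquad e(z)=\frac{\mathbb E\,\Delta_{\mathcal A(z)}(z)}{i(z)}.$$
The $\rho_h$ do not depend on the order. Averaging Lemma 1 over the order therefore gives
$$r_0+\Big(1-\frac aH\Big)r_1\ge\Lambda-\int_0^\Lambda i(z)e(z)\,dz. \tag{8}$$

We have $Q(0^+)\le M$, and $e\le Q/(n-z)$ by (7). Between the jumps of $i$, we have $Q'=-e$ almost everywhere. Han's inequality [12, Theorem 17.6.1] states that the average joint entropy of an $i$-subset of a family, divided by $i$, is nonincreasing in $i$. Applied conditionally on the files, it shows that every jump of $Q$ is downward.

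Let $\psi(z)=(n-z)^{-1}\int_z^\Lambda i$. Since $\int_z^\Lambda i\le cL-az\le a(n-z)$, we have $0\le\psi\le a\le i$. Hence, almost everywhere,
$$(\psi Q)'=-(i-\psi)\frac{Q}{n-z}-\psi e\le-ie.$$
Integrating gives $\int_0^\Lambda ie\le\psi(0)M=cLt/H$. With (8), this proves (5). ∎

## Appendix B: Proof of Theorem 3

### A. Achievability

Fix $k\in[H-1]$. Consider first the profile in which SBSs $1,\dots,j$ need one file each and the others need none. Two allocations with $y_{\mathcal T,0}=0$ satisfy (6) for this profile:

- Set $y_{\mathcal T,i}=1/k$ for all $i\in\mathcal T$. The load is $(1-k/H)H/k$.
- For each $h\in\mathcal T\cap[j]$, add one unit to some other member of $\mathcal T$. The load is $(1-k/H)j$.

Choose the cheaper one, multiply it by $L'_j-L'_{j+1}$ (with $L'_{H+1}=0$), and sum over $j$. Since (6) is linear, the result is an allocation for the actual profile. Its sidelink load is
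$$\Big(1-\frac kH\Big)\sum_{j=1}^H(L'_j-L'_{j+1})\min\Big\{j,\frac Hk\Big\}=\Big(1-\frac kH\Big)S\Big(\frac Hk\Big).$$
Together with $(1,0,K')$ and $(H,0,0)$, this shows that $(k,0,U_k)$ is achievable for all $k\in[H]$.

Memory-sharing gives the pair $(0,U(t))$ for $t\ge1$, and the pair $((1-t)K',tU_1)$ for $t\le1$. Moving any part of the sidelink load to the downlink gives the claimed region.

### B. An Elementary Inequality

For $w>0$ and $m>w/3$, define the following sum over integers $j$:
$$\Phi(w,m)=\sum_{0\le j<w/3}(w-3j)\frac{m}{m-j}.$$
It is nonincreasing in $m$, and $\Phi(w,m)\ge w$.

**Lemma 2.** Let $w>2$ and $m\ge(2w-1)/3$.

1. If $w\notin(7/2,5)$, then $\Phi(w,m)\le\frac29(w+1)^2$.
2. If $w\in(7/2,5)$, then $\Phi(w,m)\le\min\{3w-6,\ 2w-2\}$.

*Proof.* We may take $m=(2w-1)/3$, which exceeds both $1$ and $w/3$. Let $r=\lceil w/3\rceil-1$. Substituting $w=(3m+1)/2$ gives
$$\frac29(w+1)^2-\Phi(w,m)=\frac m2\Bigg[m-3r-1+\sum_{j=1}^r\frac{3j-1}{m-j}\Bigg]. \tag{9}$$

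For $r=0$, the bracket is $m-1>0$.

For $r=1$, the bracket is $(m-2)(m-3)/(m-1)$. It is negative only when $2<m<3$, that is, when $7/2<w<5$. In that range
$$\Phi(w,m)=2w-3+\frac{w-3}{m-1},\qquad m-1=\frac{2w-4}{3}\ge\max\{1,w-3\}.$$
This proves part 2.

For $r\ge2$, put
$$\alpha=\sum_{j=1}^r(3j-1)=\frac{r(3r+1)}2,\qquad \mu=\frac1\alpha\sum_{j=1}^rj(3j-1)=\frac{2r(r+1)}{3r+1}.$$
The Cauchy–Schwarz and arithmetic–geometric mean inequalities give
$$m+\sum_{j=1}^r\frac{3j-1}{m-j}\ge m+\frac{\alpha}{m-\mu}\ge\mu+2\sqrt\alpha.$$
The inequality $\mu+2\sqrt\alpha\ge3r+1$ is equivalent to
$$2r(3r+1)^3-(7r^2+4r+1)^2=5r^4-2r^3-12r^2-6r-1\ge0.$$
This polynomial equals $3$ at $r=2$, and its quotient by $r^4$ is increasing. So the bracket in (9) is nonnegative. ∎

### C. Converse

In view of (1), it remains to prove $3(r_0+r_1)\ge U(t)$. As in [4], we compare the two bounds line by line.

On $[1,H]$, the function $U$ is convex, nonnegative and piecewise linear, with $U(H)=0$. Let $V-bt$ be one of its pieces. Then $b\ge0$, and
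$$V\le U_k+kb\ \ (k\in[H]),\qquad V\le Hb,\qquad V-b\le K',\qquad V\ge2b. \tag{10}$$
The first inequality is convexity, and the next two follow from it with $k=H$ and $k=1$. The last holds because the piece ends at an integer that is at least $2$. In particular, $V\le2K'$.

**Claim.** There are $V'$ and $b'\le b$, with $V'-b'=V-b$ and $V'\le Hb'$, such that every achievable $(t,r_0,r_1)$ satisfies
$$3(r_0+r_1)\ge V'-b't.$$

The claim implies the theorem. For $t\ge1$, we have $V'-b't\ge V-bt$, so we apply it to the piece containing $t$. For $t\le1$, we apply it to the first piece, for which $V'-b'=U_1$. Then $V'\le Hb'$ gives $V'\ge\frac{H}{H-1}U_1\ge K'$, and so
$$V'-b't=(1-t)V'+tU_1\ge U(t).$$

*Proof of the claim.* If $V\le3L'_1$, then (2) with $\Lambda=V/3$ gives $3(r_0+r_1)\ge V(1-t/H)\ge V-bt$, and we take $(V',b')=(V,b)$. Assume from now on that $V>3L'_1$.

*Step 1: normalization.* Since $V/3\le S(H)$, there is $x\in(1,H]$ with $S(x)=V/3$. Put $\ell=S(x)/x$. As $S$ is increasing and concave,
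$$S(y)\ge\ell y\ \text{ for }y\le x,\qquad S(y)\le\ell\max\{x,y\}\ \text{ for all }y. \tag{11}$$
Set $v=V/\ell=3x$, $\beta=b/\ell$ and $m=n/\ell$. By (10), $m\ge v-\beta$.

For $0<w\le v$, apply (2) with $\Lambda=w\ell/3$. Every $j$ in that sum has $j<x$, so $S(j)\ge\ell j$. The ratio $(\Lambda-z)/(n-z)$ is nonincreasing in $z$. Therefore
$$3(r_0+r_1)\ge\ell\Big(w-\frac tH\,\Phi(w,m)\Big). \tag{12}$$

*Step 2: a lower bound on $H$.* From (10) and (11),
$$v\le\Big(1-\frac kH\Big)\max\Big\{x,\frac Hk\Big\}+k\beta\qquad(k\in[H]). \tag{13}$$
We deduce that, for every integer $k\ge1$,
$$v+1-k\beta\ge x\quad\Longrightarrow\quad H\ge k(v+1-k\beta). \tag{14}$$
Indeed, the hypothesis and $x>1$ give $k\beta<v\le H\beta$, so $k<H$ and (13) applies. If $H/k<x$, then (13) gives $v<x-1+k\beta$, contrary to the hypothesis. Hence $H/k\ge x$, and (13) becomes $v\le H/k-1+k\beta$.

*Step 3: choice of the line.* We choose $w\in(2,v]$ and $\beta'\le\beta$ such that
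$$w-\beta'=v-\beta,\qquad 3\beta'\le w+1,\qquad H\beta'\ge\tfrac29(w+1)^2. \tag{15}$$

*Case 1: $3\beta\le v+1$.* Take $(w,\beta')=(v,\beta)$. Pick an integer $k\ge1$ with $|k\beta-(v+1)/2|\le\beta/2$. Then $v+1-k\beta\ge(v+1)/3>x$, so (14) gives
$$H\beta\ge k\beta(v+1-k\beta)\ge\frac{(v+1)^2-\beta^2}{4}\ge\frac29(v+1)^2.$$

*Case 2: $3\beta>v+1$.* Take $\beta'=(v-\beta+1)/2<\beta$ and $w=3\beta'-1$. Then $w-\beta'=v-\beta$, so $w<v$. By (10), $v-\beta\ge v/2>3/2$. This gives both $w>2$ and $v+1-\beta>x$. So (14) with $k=1$ gives $H\ge2\beta'$, and
$$H\beta'\ge2\beta'^2=\tfrac29(w+1)^2.$$

*Step 4: proof that $\Phi(w,m)\le H\beta'$.* By (15), $m\ge w-\beta'\ge(2w-1)/3$, so Lemma 2 applies. If $w\notin(7/2,5)$, its first part and (15) suffice. For $w\in(7/2,5)$, we use its second part and the fact that $H$ is an integer.

In Case 1, take $k=\lfloor H/2\rfloor$ and $z=H/k\in[2,3]$. Since $x=w/3<z$, (13) gives $H\beta\ge z(w+1-z)$. This is concave in $z$, so
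$$H\beta\ge\min\{2w-2,\ 3w-6\}\ge\Phi(w,m).$$

In Case 2, $H\ge2(w+1)/3>3$, so $H\ge4$. Hence
$$H\beta'\ge\tfrac43(w+1)\ge2w-2\ge\Phi(w,m).$$

Finally, take $V'=\ell w$ and $b'=\ell\beta'$. Then (12) gives the claimed bound, and $w\le\Phi(w,m)\le H\beta'$ gives $V'\le Hb'$. ∎

## Appendix C: Proof of Theorem 4

Measure all loads in units of $L$. At $t=k\in[H]$, Theorem 2 achieves $(A_k,0)$ and $(0,D_k)$, where
$$A_k=\frac{H-k}{k+1},\qquad D_k=\frac{H-k}{k}.$$
For $k<H$, the first uses only $y_{\mathcal T,0}=L$, and the second uses only $y_{\mathcal T,j}=L/k$ for $j\in\mathcal T$. Let $A(t)$ and $D(t)$ be the linear interpolations of these values.

### A. Converse

Fix $k\in[H-1]$. On $[k,k+1]$ we have $D(t)=V-bt$, where
$$b=\frac{H}{k(k+1)},\qquad V=(2k+1)b-1.$$
Put $q=2k^2+2k+1$, and choose
$$a=\Big\lceil\frac Hq\Big\rceil,\qquad \xi=\frac aH,\qquad \eta=1-\xi,\qquad x=\frac{\eta V}2<H,\qquad u=\eta b.$$
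Then
$$2a-u=\frac{qa-H}{k(k+1)}\in[0,2]. \tag{16}$$

We show that the integral $c$ of Theorem 1 satisfies $c\le Hu/2$. With $s=\lceil x\rceil$,
$$c\le\frac{s(2x+1-s)}2+\frac{a(a-1)}2\le\frac{(2x+1)^2}{8}+\frac{a(a-1)}2.$$
Using $2x+1=(2k+1)u+\xi$ and $k(k+1)u=H-a$, we obtain
$$8c-4Hu\le E:=(2a-u)^2+2(2k+1)u\xi+\xi^2-4a.$$
Note that $u\xi=\eta a/(k(k+1))$. There are three cases.

- **$a=1$.** Here $k+1\le H\le q$ and $u=(H-1)/(k(k+1))$. The quantity
$$\frac Eu=u-4+\frac{2(2k+1)}H+\frac1{uH^2}$$
is convex in $H$. It is zero at $H=k+1$. It is negative at $H=q$, where $u=2$ and $(2k+1)/q\le3/5$. So $E\le0$.

- **$a\ge2$ and $k\ge2$.** By (16), $E\le4+\frac53\eta a+\xi^2-4a\le4-\frac73a<0$.

- **$a\ge2$ and $k=1$.** Here $E=(5a-H)^2/4-a-\xi(3a-\xi)$. Since $1/5\le\xi\le1$, we have $\xi(3a-\xi)>1$. Also $0\le5a-H\le4$. So $E<0$ unless $a=2$ and $H=6$. In that case $x=8/3$, and directly $c=6=Hu/2$.

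By (16), $c\le Hu/2\le aH\le an/L$. Thus (5) applies, and for every $t$,
$$2r_0+2\eta r_1\ge\eta(V-bt). \tag{17}$$

### B. Achievability for $t\ge1$

Let $t\in[k,k+1]$. We first check that $A(t)\le\eta D(t)$, using $A_j=\frac j{j+1}D_j$.

If $H=k+1$, then $\eta=k/(k+1)$ and $A_{k+1}=D_{k+1}=0$, so the inequality holds.

If $H\ge k+2$, it suffices to show $H\ge a(k+2)$, since then $\eta\ge(k+1)/(k+2)$. This is clear for $a=1$. For $a\ge2$, it follows from $H\ge(a-1)q+1\ge a(k+2)$.

Hence $(\eta D(t),0)$ and $(0,D(t))$ are both achievable. By (17), the pair $(2r_0,2r_1)$ dominates a point of the segment between them.

### C. Achievability for $t<1$

Memory-sharing between $t=0$ and $t=1$ achieves
$$\big(H(1-t),\ t(H-1)\big)\qquad\text{and}\qquad\big(H(1-t)+t(H-1)/2,\ 0\big).$$
Put $\delta=2r_0-H(1-t)$. By (1), $\delta\ge H(1-t)\ge0$. So $(2r_0,2r_1)$ dominates a point of the segment between these two pairs, provided that
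$$2\delta+2r_1\ge t(H-1). \tag{18}$$

For $H=2$, bound (3) gives $\delta+r_1\ge t$, which implies (18).

For $H\ge3$, take $k=1$ in (17). By the previous subsection, $\eta\ge2/3$, so
$$3r_0+2r_1\ge V-bt=H-1+\tfrac12H(1-t).$$
Adding $r_0\ge H(1-t)$ and subtracting $2H(1-t)$ gives
$$2\delta+2r_1\ge H-1-\tfrac12H(1-t)\ge t(H-1).$$
This proves (18). ∎
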